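\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Volume Bound for Auctions with Restricted Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of her set $S$ of feasible allocations a seller facing one buyer can give up before she learns the prior. Kash and Frongillo argued that the exposed faces of $S$ are all she needs. We show that if values may be correlated, and $S$ has dimension $d\ge2$ and positive volume, then a closed subset $T$ guarantees at most a $(\vol\,T/\vol\,S)^{1/d}$ fraction of the optimal revenue. This holds even for smooth positive densities on a cube, and scaled copies of $S$ attain the bound. Conversely, if $S$ is convex and $T$ contains the null allocation, then positive volume guarantees a positive fraction. In particular, the boundary of a convex $S$ guarantees nothing, and every proper closed subset loses revenue. We also construct one prior, with unbounded support, under which $S$ earns infinite revenue while every closed subset of box dimension less than $d$ earns finite revenue. For example, for every $n\ge2$, there are $n$ additive items with infinite optimal revenue of which any $n-1$ have finite optimal revenue.
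\end{abstract}

\section{Introduction}

A seller with one item and one buyer can discard almost all of her feasible allocations. Whatever the prior, the two endpoints of $[0,1]$ suffice to maximize revenue~\cite{myerson}. With several items the extreme points no longer suffice, and it is natural to look for the set that replaces them.

Kash and Frongillo~\cite{kf} introduced a framework in which this question can be posed for an arbitrary compact set $S$ of allocations. From a complementary slackness lemma they concluded that optimal mechanisms use only the exposed faces of $S$, which for a convex body make up its boundary. For additive values they raised the stronger possibility that every type receives either nothing or some item with certainty. Pavlov~\cite{pavlov} had proved statements of this kind under a regularity condition on the density.

Two lines of work limit what can be true for all priors.
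\begin{enumerate}
\item Exactly optimal mechanisms can be complicated. Hart and Reny~\cite{hr} give a discrete example in which some types receive only a fraction of one item. The extreme points of the set of mechanisms form a very rich family~\cite{mv,ln}, and Lahr, Niemeyer and Pycia~\cite{lnp} show that infinite optimal menus are generic. These results concern exact optimality, and they leave room for a thin set of allocations to be nearly optimal.
\item A \emph{finite} set of allocations guarantees no positive fraction of the optimal revenue, as shown by Briest, Chawla, Kleinberg and Weinberg~\cite{bckw} and by Hart and Nisan~\cite{hn}. Psomas, Schvartzman and Weinberg~\cite{psw} prove the same for the revenue from types whose allocation is parallel to their value vector.
\end{enumerate}
The argument for finite sets bounds their revenue by a multiple of the revenue from bundling. No such bound holds for the boundary of $[0,1]^n$ when $n\ge3$. Indeed, by Hart and Nisan's own theorem, a single facet can be infinitely better than bundling.

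We show that, for correlated values, what decides whether a set of allocations is good enough is its volume.

\subsection{A General Volume Bound}

Let $\Gamma(T,S)$ be the fraction of the optimal revenue with allocations in $S$ that allocations in $T$ guarantee for every prior. Suppose that $S$ has dimension $d\ge2$ and positive volume, and let $T\subseteq S$ be closed, with $\theta=\vol(T)/\vol(S)$.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is that $\Gamma(T,S)\le\theta^{1/d}$. Equality holds for scaled copies of $S$, so both the exponent and the constant are sharp. Up to an arbitrarily small error and thickening of $T$, one smooth prior witnesses the bound for all $T$ at once.
\item If $S$ is convex, $0\in T$ and $\theta>0$, then (Theorem~\ref{thm:converse})
\[
\Gamma(T,S)\ \ge\ \frac{\theta}{6d(d+1)\log_2(4d/\theta)}.
\]
A slab of the cube has $\Gamma=\theta$, so for fixed $d$ this is tight up to a logarithmic factor.
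\item There is one prior, with unbounded support, under which $S$ earns infinite revenue and every $T$ of upper box dimension less than $d$ earns finite revenue (Theorem~\ref{thm:infinite}). For finite $T$ in the cube this is the separation of~\cite{bckw,hn}.
\end{itemize}

\subsection{Which Allocations Are Needed}

These bounds determine how far a characterization like that of~\cite{kf} can go without assumptions on the prior.
\begin{itemize}
\item For every convex body $S$ in dimension at least two, there are smooth priors under which the exposed faces earn an arbitrarily small fraction of the optimal revenue. So the conclusion drawn in~\cite{kf} fails, even approximately.
\item Enlarging the boundary cannot repair it. The only closed subset of such an $S$ that is optimal for all priors is $S$ itself.
\item For every $n\ge2$, a seller of $n$ correlated additive items may need lotteries that randomize over all $n$ items at once. She can have infinite revenue although any $n-1$ of the items yield finite revenue.
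\end{itemize}

\section{Preliminaries}

We use the model of~\cite{kf}. There is one buyer, whose type is a vector $x\in\R^n_{\ge0}$ and who values an allocation $s$ at $s\cdot x$. An \emph{allocation set} is a nonempty compact set $S\subset\R^n_{\ge0}$, and we write $\|S\|=\max_{s\in S}\|s\|_1$. A \emph{mechanism} with allocations in $S$ is a pair of Borel maps $s:\R^n_{\ge0}\to S$ and $p:\R^n_{\ge0}\to\R$ that is truthful and individually rational:
\[
s(x)\cdot x-p(x)\ \ge\ \max\{0,\ s(x')\cdot x-p(x')\}\qquad\text{for all }x,x'.
\]
A \emph{prior} $f$ is a probability distribution over types. We call it \emph{smooth} if it is given by a strictly positive $C^\infty$ density on a cube $[0,M]^n$. Smooth priors meet the assumptions of~\cite{ddt,kf}. Let $\Rev_S(f)$ be the supremum of $\Ex_f[p]$ over mechanisms with allocations in $S$, and let
\[
\Gamma(T,S)=\inf\left\{\frac{\Rev_T(f)}{\Rev_S(f)}\ :\ 0<\Rev_S(f)<\infty\right\}.
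\]

\subsection{Menus}

Truthfulness at type $0$ gives $p(x)\ge p(0)$, and individual rationality gives $p(0)\le0$. Subtracting $p(0)$ from all payments leaves type $x$ a utility of at least $s(0)\cdot x\ge0$. We may therefore assume that $p\ge0$.

We use a standard pruning argument (see, e.g.,~\cite[Proposition 3.1]{hn}). If $(s,p)$ is any mechanism with $p\ge0$, and $T$ is an allocation set containing $0$, then
\begin{equation}\label{eq:prune}
\Rev_T(f)\ \ge\ \Ex_f\big[p(x)\,\mathbf 1\{s(x)\in T\}\big].
\end{equation}
To see this, offer the closure of the menu consisting of $(0,0)$ and all pairs $(s(x),p(x))$ with $s(x)\in T$. A type whose entry survives may keep it, and every other type pays a nonnegative amount.

\subsection{Volume}

Throughout, $E$ is the affine hull of $S$, $d$ is its dimension, and $\vol$ is $d$-dimensional Lebesgue measure. For $T\subset E$, we write $T^\eps$ for the set of points of $E$ within distance $\eps$ of $T$. If $T$ is compact, then $\vol(T^\eps)\to\vol(T)$ as $\eps\to0$. The set $T$ has \emph{upper box dimension less than $d$} exactly when $\vol(T^\eps)=O(\eps^\beta)$ for some $\beta>0$.

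\subsection{Gaps}

Fix a sequence of directions $v_1,\dots,v_N\in\R^n_{\ge0}$. Given allocations $s_1,\dots,s_N$, set $\gap_1=0$ and
\[
\gap_i=\max\Big\{0,\ \min_{j<i}\,(s_i-s_j)\cdot v_i\Big\}\qquad(i\ge2).
\]
Let $G_T$ be the maximum of $\sum_i\gap_i$ over $s_1,\dots,s_N\in T$. Gaps, and their conversion into priors by separating scales, come from~\cite{bckw,hn}; see also~\cite{psw}. We need a version that bounds the revenue of every allocation set from above.

\begin{lemma}\label{lem:prior}
Let $N\ge2$ and $\|v_i\|_\infty\le V$ for all $i$. There are a smooth prior $f$ and a number $\kappa>0$ such that, for every $R>0$ and every allocation set $T$ with $\|T\|\le R$:
\begin{enumerate}
\item[(a)] $\Rev_T(f)\le\kappa\,\big(G_T+R(2V+4)\big)$;
\item[(b)] if some $s_1,\dots,s_N\in T$ have $\gap_i\ge g$ for all $i\ge2$, then $\Rev_T(f)\ge\kappa\,\big((N-1)g-2R\big)$.
\end{enumerate}
\end{lemma}

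\begin{proof}
Let $\xi$ be a random vector with a $C^\infty$ density supported inside $(0,1)^n$. Put $x_i=N^iv_i+\xi$ and $M=N^NV+1$. The prior draws $x_i$ with probability $\kappa N^{-i}$ and a uniform point of $[0,M]^n$ with probability $\kappa/M$, where $\kappa$ is the normalizing constant.

For (a), fix a mechanism and a value of $\xi$, and let $s_i=s(x_i)$. Individual rationality gives $p(x_j)\le R(V+1)N^j$. For $j<i$, truthfulness gives
\[
p(x_i)\le p(x_j)+(s_i-s_j)\cdot x_i\le R(V+1)N^{i-1}+N^i(s_i-s_j)\cdot v_i+R.
\]
Thus $N^{-i}p(x_i)\le\gap_i+R(V+2)/N$ for $i\ge2$, and so $\sum_iN^{-i}p(x_i)\le G_T+R(2V+3)$. Now average over $\xi$. The uniform component adds at most $\kappa R$, since no type in the cube pays more than $RM$.

For (b), we may assume $g'=g-2R/N>0$, as the claim is otherwise trivial. Offer $s_1$ for free, and $s_i$ at price $N^ig'$ for $i\ge2$. For $j<i$ we have $(s_i-s_j)\cdot x_i\ge N^ig-R>N^ig'$. Hence $x_i$ chooses an entry of index at least $i$, and for $i\ge2$ it pays at least $N^ig'$. The revenue is at least $\kappa(N-1)g'$.
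\end{proof}

\section{General Volume Bound}

We now state the main theorem. It does not assume that $S$ is convex, that $S$ contains $0$, or that $T$ is a subset of $S$.

\begin{theorem}\label{thm:main}
Let $S$ be an allocation set with $d\ge2$ and $\vol(S)>0$. For all $\eps,R>0$ there is a smooth prior $f$ with $\Rev_S(f)>0$ such that every allocation set $T\subset E$ with $\|T\|\le R$ satisfies
\begin{equation}\label{eq:main}
\frac{\Rev_T(f)}{\Rev_S(f)}\ \le\ \left(\frac{\vol(T^\eps)}{\vol(S)}\right)^{1/d}+\eps.
\end{equation}
Consequently $\Gamma(T,S)\le(\vol(T)/\vol(S))^{1/d}$ for every allocation set $T\subset E$.
\end{theorem}

The last bound is attained by $T=\lambda S+(1-\lambda)c$ for any $c\in S$ and $\lambda\in[0,1]$. This set has volume $\lambda^d\vol(S)$, and replacing $(s,p)$ by $(\lambda s+(1-\lambda)c,\lambda p)$ keeps a $\lambda$ fraction of the revenue. The hypothesis $d\ge2$ is needed, since $\Gamma(\{0,1\},[0,1])=1$.

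As in~\cite{hn,psw}, our directions come in layers. The allocations used up to layer $t$ have a support function $\varphi(t,z)$, which is increasing in $t$ and convex in $z$. A mechanism needs growth in $t$ to separate successive layers, and curvature in $z$ to separate types within a layer. We bound the local revenue by a constant times $(\partial_t\varphi\,\det\nabla^2\varphi)^{1/d}$. The expression in parentheses is the rate at which the allocations sweep out volume, so H\"older's inequality gives a bound in terms of $\vol(T)$. We then tune the directions so that a mechanism with allocations in $S$ nearly attains the local bound everywhere, and the constant cancels.

We first fix coordinates. After reordering, projection onto the first $d$ coordinates is a bijection from $E$ to $\R^d$, and it preserves ratios of volumes. Let $m=d-1\ge1$. All our directions have the form $(z,1,0,\dots,0)$ with $z\in\R^m$, so in computing gaps we may identify $E$ with $\R^d$. We regard $s=(y,r)\in\R^m\times\R$ as the affine function
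\[
s[z]=y\cdot z+r.
\]
For a function $\varphi(t,z)$ on $\R\times\R^m$, the symbols $\nabla$ and $\nabla^2$ refer to $z$. The tangent to $\varphi(t,\cdot)$ at $z$ is
\[
\Psi_\varphi(t,z)=\big(\nabla\varphi,\ \varphi-z\cdot\nabla\varphi\big)\in\R^d.
\]
If $\varphi$ is smooth, the differential of the last coordinate is $\partial_t\varphi\,dt-z\cdot d(\nabla\varphi)$. A row operation therefore gives
\begin{equation}\label{eq:jac}
|\det D\Psi_\varphi|=|\partial_t\varphi\,\det\nabla^2\varphi|.
\end{equation}

Let $\prec$ be the lexicographic order on $\R\times\R^m$, with the first coordinate most significant. A \emph{$\delta$-grid} is a translate of $\delta^2\Z\times\delta\Z^m$; its cells have volume $\delta^{d+1}$. A finite subset $W$ of a $\delta$-grid determines a sequence of directions: list the points $(t,z)\in W$ in increasing order, and take the direction $(z,1)$ for each. We write $G_T(W)$ for the corresponding value of $G_T$.

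The proof has three parts: a local bound, a construction for $S$, and an upper bound for $T$. For the first, define a \emph{spread} to be a finitely supported random vector $(j,k)\in\Z\times\Z^m$ with $(j,k)\succ0$ and $\Ex[k]=0$. For $a\ge0$ and a positive semidefinite $m\times m$ matrix $A$, let
\[
F(a,A)=\inf_{\text{spreads}}\ \Ex\big[aj+\tfrac12k^\top Ak\big].
\]

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] For every such $(a,A)$ there is $\ell\in\R^m$ with
\begin{equation}\label{eq:tilt}
aj+\tfrac12k^\top Ak+\ell\cdot k\ \ge\ F(a,A)\qquad\text{for all integer vectors }(j,k)\succ0.
\end{equation}
\item[(b)] Let $C_*$ be the supremum of $F(a,A)/(a\det A)^{1/d}$ over $a>0$ and positive definite $A$. Then $0<C_*<\infty$, and $F(a,A)\le C_*(a\det A)^{1/d}$ for all $a\ge0$ and positive semidefinite $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\Phi(y)$ like $F(a,A)$, but with the constraint $\Ex[k]=y$. Then $\Phi$ is convex and nonnegative. It is finite on $\R^m$, because $(1,k)\succ0$ for all $k$. Let $-\ell$ be a subgradient of $\Phi$ at $0$. For $(j,k)\succ0$ we get $aj+\frac12k^\top Ak\ge\Phi(k)\ge\Phi(0)-\ell\cdot k$, which is (a).

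For (b), we have $F(1,I)\ge\frac12$, so $C_*>0$. The degenerate cases of the inequality follow from the others, because $F(a,A)\le F(a+\tau,A+\tau I)$ for $\tau>0$. It remains to show that $C_*$ is finite. Both $F$ and $(a\det A)^{1/d}$ are homogeneous of degree one. So we assume that $F(a,A)=1$ and bound $a\det A$ from below.

Give $\R^m$ the inner product $\langle k,k'\rangle=\frac12k^\top Ak'$, with norm $|\cdot|$. The lattice $\Z^m$ then has covolume $D=\sqrt{\det(A/2)}$. Taking $(j,k)=(1,0)$ in~\eqref{eq:tilt} shows that $a\ge1$. Let $\lambda_1\le\dots\le\lambda_m$ be the successive minima of the lattice, and suppose that exactly $q$ of them are at most $1$. Let $L$ be the span of independent lattice vectors $k_1,\dots,k_q$ with $|k_i|=\lambda_i$. Let $D'$ be the covolume of $\Z^m\cap L$ in $L$, with $D'=1$ if $q=0$. Minkowski's second theorem~\cite{cassels} states that $D\ge c_m\lambda_1\cdots\lambda_m$ for a constant $c_m>0$. With Hadamard's inequality this gives
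\[
D\ \ge\ c_m\lambda_1\cdots\lambda_q\ \ge\ c_mD'.
\]
It thus suffices to prove that $\sqrt a\,D'\ge(4d)^{-q}$. This is clear if $q=0$.

If $q\ge1$, choose $\sigma\in L$ with $\ell\cdot k=2\langle\sigma,k\rangle$ for all $k\in L$. Rounding the coordinates of $-\sigma$ in the basis $k_1,\dots,k_q$ gives a lattice vector $k\in L$ with $|k+\sigma|\le q/2$. By~\eqref{eq:tilt} for $(1,k)$, we have $a+|k+\sigma|^2-|\sigma|^2\ge1$. Hence
\[
|\sigma|^2\le a+q^2/4\le d^2a.
\]
Take orthonormal axes in $L$ such that the first axis contains $\sigma$. Consider the box centered at $0$ with half-width $1/(4d\sqrt a)$ along the first axis and $1/(4d)$ along the others. Every $k$ in the box satisfies $|k|^2+2|\langle\sigma,k\rangle|<1$. If such a $k$ were a nonzero lattice vector, then one of $(0,k)$ and $(0,-k)$ would violate~\eqref{eq:tilt}. By Minkowski's first theorem, a symmetric convex body in $L$ with no nonzero lattice point has volume at most $2^qD'$. The box has volume $2^q(4d)^{-q}/\sqrt a$, which gives the claim.
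\end{proof}

The second lemma fills $S$ with allocations that achieve the local value $F(a,A)$. The shift $\sigma$ in its proof lets an allocation be tangent at a point other than its own direction. That such misalignment can increase gaps was observed in~\cite{psw}.

\begin{lemma}\label{lem:build}
Let $a>0$ and let $A$ be positive definite. There is a compact set $\Omega\subset\R\times\R^m$ with $\vol(\Omega)=\vol(S)/(a\det A)$, and for all small $\delta$ there is a finite subset $W_\delta$ of a $\delta$-grid, such that:
\begin{enumerate}
\item[(a)] every $(t,z)\in W_\delta$ has $z\ge0$ and lies within $O(\delta)$ of $\Omega$;
\item[(b)] $|W_\delta|\ge\delta^{-(d+1)}\vol(\Omega)$;
\item[(c)] there are allocations $s_w\in S$, for $w\in W_\delta$, whose gaps after the first are all at least $\delta^2F(a,A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $z_0$ so that all coordinates of $z_0+A^{-1}y$ are at least $1$ whenever $(y,r)\in S$. Let
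\[
\varphi(t,z)=at+\tfrac12(z-z_0)^\top A(z-z_0).
\]
The map $\Psi_\varphi$ is a diffeomorphism of $\R^d$, since the slope $A(z-z_0)$ determines $z$ and the intercept then determines $t$. By~\eqref{eq:jac}, the set $\Omega=\Psi_\varphi^{-1}(S)$ has the stated volume.

Take $\ell$ from Lemma~\ref{lem:local}(a) and let $\sigma=A^{-1}\ell$. A uniformly translated $\delta$-grid has $\delta^{-(d+1)}\vol(\Omega)$ points in $\Omega+(0,\delta\sigma)$ on average. Choose a translate with at least this many, and let $W_\delta$ be those points. This gives (a) and (b).

For $w=(t,z)\in W_\delta$, let $s_w=\Psi_\varphi(t,z-\delta\sigma)\in S$. As $\varphi$ is quadratic in $z$,
\[
s_w[\zeta]=\varphi(t,\zeta)-\tfrac12(\zeta-z+\delta\sigma)^\top A(\zeta-z+\delta\sigma).
\]
An earlier point of $W_\delta$ has the form $w'=w-(\delta^2j,\delta k)$ with $(j,k)\succ0$. Then
\begin{align*}
s_w[z]-s_{w'}[z]
&=\delta^2\big(aj+\tfrac12(k+\sigma)^\top A(k+\sigma)-\tfrac12\sigma^\top A\sigma\big)\\
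&=\delta^2\big(aj+\tfrac12k^\top Ak+\ell\cdot k\big)\ \ge\ \delta^2F(a,A).\qedhere
\end{align*}
\end{proof}

The third lemma is the heart of the proof. In it, spreads act as Lagrange multipliers on the constraints that define the gaps. This is in the spirit of the flows of~\cite{cdw} and the mean-preserving spreads of~\cite{ddt,kf}; multipliers on consecutive gaps appear in~\cite{psw}. Here the multipliers are chosen separately near each point, after the mechanism is known.

\begin{lemma}\label{lem:upper}
Let $\Omega\subset\R\times\R^m$ be compact. Along a sequence $\delta\to0$, let $W_\delta$ be a nonempty finite subset of a $\delta$-grid lying within $o(1)$ of $\Omega$, and let $T_\delta\subset\R^d$ be nonempty compact sets that converge to a compact set $T$ in the Hausdorff metric. Then
\[
\limsup_{\delta\to0}\ \delta^m\,G_{T_\delta}(W_\delta)\ \le\ C_*\,\vol(\Omega)^{1-1/d}\,\vol(T)^{1/d}.
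\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which the limit superior is a limit. For each $\delta$, fix allocations $s_w\in T_\delta$, for $w\in W_\delta$, that attain $G_{T_\delta}(W_\delta)$. They all lie in one bounded set. Let $g_w$ be the gap of $w$, and put $g_w=0$ at grid points outside $W_\delta$. Let $s_\circ$ be the allocation of the first point of $W_\delta$.

\medskip\noindent\emph{Step 1: linear constraints on the whole grid.}
For each grid point $w=(t,z)$, let $\hat s_w$ maximize $s[z]$ over the finite set
\[
P_w=\{s_\circ\}\cup\{s_{w'}: w'\in W_\delta,\ w'\preceq w\}.
\]
We claim that for all grid points $w'\prec w=(t,z)$,
\begin{equation}\label{eq:linear}
g_w\le\hat s_w[z]-\hat s_{w'}[z].
\end{equation}
If $g_w=0$, this holds because $P_{w'}\subseteq P_w$. If $g_w>0$, then $w$ belongs to $W_\delta$ and is not its first point. So $\hat s_{w'}$ is the allocation of an earlier point of $W_\delta$, and $g_w\le s_w[z]-\hat s_{w'}[z]\le\hat s_w[z]-\hat s_{w'}[z]$.

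\medskip\noindent\emph{Step 2: the limiting support function.}
Let $\varphi^\delta(t,z)$ be the maximum of $s[z]$ over $s_\circ$ and all $s_{w'}$ with $w'=(t',z')\in W_\delta$ and $t'\le t$. These functions are nondecreasing in $t$, convex and uniformly Lipschitz in $z$, and uniformly bounded for each fixed $z$. Apply Helly's selection theorem at each rational $z$ and diagonalize. Along a subsequence, $\varphi^\delta$ then converges pointwise to a function $\varphi$ with the same properties.

Call $(t,z)$ \emph{regular} if $\varphi(\cdot,\zeta)$ is continuous at $t$ for every $\zeta$, and $\varphi(t,\cdot)$ is differentiable at $z$. The first condition need only be checked for rational $\zeta$, so it excludes countably many $t$. For each $t$, the second excludes a null set of $z$. Thus almost every point is regular.

Suppose that grid points $w_\delta=(t_\delta,z_\delta)$ converge to a regular point $(t,z)$. For each $\tau>0$ and all small $\delta$,
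\[
\hat s_{w_\delta}[\zeta]\le\varphi^\delta(t+\tau,\zeta)\ \text{ for all }\zeta,
\qquad
\hat s_{w_\delta}[z_\delta]\ge\varphi^\delta(t-\tau,z_\delta).
\]
Let $\delta\to0$ and then $\tau\to0$. Every limit point of $\hat s_{w_\delta}$ is an affine function that lies below $\varphi(t,\cdot)$ and touches it at $z$. There is only one such function, so
\begin{equation}\label{eq:limit}
\hat s_{w_\delta}\to\Psi_\varphi(t,z).
\end{equation}
Since $\hat s_{w_\delta}\in T_\delta$, it follows that $\Psi_\varphi(t,z)\in T$ at every regular point.

\medskip\noindent\emph{Step 3: summing the constraints against a spread.}
Fix a spread $(j,k)$, and let $\bar\jmath=\Ex[j]$, $Q=\Ex[kk^\top]$ and $e=(\delta^2j,\delta k)$. Fix a smooth compactly supported function $\psi\ge0$. For a grid point $w=(t,z)$, let $y_w$ be the slope of $\hat s_w$ and let $h_w=\hat s_w[z]$. By~\eqref{eq:linear},
\[
g_{w+e}\le h_{w+e}-h_w-\delta\,k\cdot y_w.
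\]
Multiply by $\psi(w+e)$, sum over the grid, and take expectations:
\[
\sum_w\psi(w)g_w\ \le\ \sum_w\Big(h_w\big(\psi(w)-\Ex[\psi(w+e)]\big)-\delta\,y_w\cdot\Ex[k\,\psi(w+e)]\Big).
\]
Because $\Ex[k]=0$, Taylor's theorem gives
\begin{align*}
\Ex[\psi(w+e)]-\psi(w)&=\delta^2\big(\bar\jmath\,\partial_t\psi(w)+\tfrac12\tr(Q\nabla^2\psi(w))\big)+O(\delta^3),\\
\Ex[k\,\psi(w+e)]&=\delta\,Q\nabla\psi(w)+O(\delta^2).
\end{align*}
Only $O(\delta^{-(d+1)})$ terms of the sum are nonzero, and $m+2=d+1$. Hence
\begin{equation}\label{eq:riemann}
\delta^m\sum_w\psi(w)g_w\ \le\ -\,\delta^{d+1}\sum_w\Big(h_w\big(\bar\jmath\,\partial_t\psi+\tfrac12\tr(Q\nabla^2\psi)\big)+y_w^\top Q\nabla\psi\Big)+O(\delta),
\end{equation}
where the derivatives of $\psi$ are evaluated at $w$. The main term on the right is the integral of a function that is constant on grid cells. These integrands are uniformly bounded and vanish outside a fixed bounded set. By~\eqref{eq:limit}, the piecewise constant extensions of $h_w$ and $y_w$ converge almost everywhere to $\varphi$ and $\nabla\varphi$. We apply dominated convergence, and then integrate the last term by parts, which is valid because $\varphi$ is Lipschitz in $z$. The result is
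\begin{equation}\label{eq:weak}
\limsup_{\delta\to0}\ \delta^m\sum_w\psi(w)g_w\ \le\ \int\varphi\,\big(-\bar\jmath\,\partial_t\psi+\tfrac12\tr(Q\nabla^2\psi)\big).
\end{equation}

\medskip\noindent\emph{Step 4: choosing the spread at each point.}
Let $\rho_\eta$ be a smooth probability density on $\R^d$ supported in the ball of radius $\eta\le1$. The convolution $\varphi_\eta=\varphi*\rho_\eta$ is smooth, nondecreasing in $t$ and convex in $z$. Put
\[
J_\eta=\partial_t\varphi_\eta\,\det\nabla^2\varphi_\eta\ge0,
\qquad
\nu_\delta(\omega)=\delta^m\sum_w\rho_\eta(\omega-w)\,g_w.
\]
With $\psi=\rho_\eta(\omega-\cdot)$, the right side of~\eqref{eq:weak} equals $\Ex[j\,\partial_t\varphi_\eta(\omega)+\frac12k^\top\nabla^2\varphi_\eta(\omega)k]$. Taking the infimum over spreads and using Lemma~\ref{lem:local}(b), we obtain for every $\omega$
\[
\limsup_{\delta\to0}\nu_\delta(\omega)\ \le\ F\big(\partial_t\varphi_\eta(\omega),\nabla^2\varphi_\eta(\omega)\big)\ \le\ C_*J_\eta(\omega)^{1/d}.
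\]
For fixed $\eta$ and small $\delta$, the functions $\nu_\delta$ vanish outside $\Omega^{2\eta}$, the $2\eta$-neighborhood of $\Omega$. They are uniformly bounded, by~\eqref{eq:riemann} for any one spread. Also $\int\nu_\delta=\delta^mG_{T_\delta}(W_\delta)$. The reverse Fatou lemma now gives
\begin{equation}\label{eq:fatou}
\limsup_{\delta\to0}\ \delta^mG_{T_\delta}(W_\delta)\ \le\ C_*\int_{\Omega^{2\eta}}J_\eta^{1/d}.
\end{equation}

\medskip\noindent\emph{Step 5: from the Jacobian to volume.}
Write $\Psi_\eta=\Psi_{\varphi_\eta}$. This map is injective on the open set $\{J_\eta>0\}$. Indeed, suppose that distinct points $(t,z)$ and $(t',z')$, with $t\le t'$, have the same tangent $s$. If $t<t'$, then
\[
s[z']\le\varphi_\eta(t,z')\le\varphi_\eta(t',z')=s[z'].
\]
So $\varphi_\eta(\cdot,z')$ is constant on $[t,t']$, and $J_\eta(t',z')=0$. If $t=t'$, then $\varphi_\eta(t,\cdot)$ is affine between $z$ and $z'$, and again $J_\eta(t',z')=0$. By~\eqref{eq:jac} and the change of variables formula, $\int_BJ_\eta\le\vol(U)$ whenever $B$ and $U$ are Borel sets with $\Psi_\eta(B)\subseteq U$.

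At a regular point $(t,z)$, the convex functions $\varphi_\eta(t,\cdot)$ converge pointwise to $\varphi(t,\cdot)$ as $\eta\to0$. The limit is differentiable at $z$, so the gradients at $z$ converge as well~\cite[Theorem 24.5]{rock}. Hence $\Psi_\eta(t,z)\to\Psi_\varphi(t,z)\in T$.

Fix $\tau>0$ and let $B_\eta=\{\omega\in\Omega:\Psi_\eta(\omega)\in T^\tau\}$. By the previous paragraph and the compactness of $\Omega$, we have $\vol(\Omega^{2\eta}\setminus B_\eta)\to0$. All the sets $\Psi_\eta(\Omega^{2\eta})$ lie in one ball $U$. H\"older's inequality, applied to $B_\eta$ and to its complement in $\Omega^{2\eta}$, yields
\[
\int_{\Omega^{2\eta}}J_\eta^{1/d}\ \le\ \vol(\Omega)^{1-1/d}\,\vol(T^\tau)^{1/d}+\vol(\Omega^{2\eta}\setminus B_\eta)^{1-1/d}\,\vol(U)^{1/d}.
\]
Since $d\ge2$, the last term vanishes as $\eta\to0$. Substituting into~\eqref{eq:fatou} and letting $\tau\to0$ completes the proof.
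\end{proof}

It remains to compare the two estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $R\ge\|S\|$. The sets $T$ under consideration have bounded volume, so we can fix $\alpha>0$ with $\alpha(\vol(T)/\vol(S))^{1/d}\le\eps/2$ for all of them. By Lemma~\ref{lem:local}(b), there are $a>0$ and a positive definite $A$ with
\[
C_*(a\det A)^{1/d}\le(1+\alpha)F(a,A).
\]
Take $\Omega$ and $W_\delta$ from Lemma~\ref{lem:build}. For small $\delta$, let $f_\delta$ and $\kappa_\delta$ be given by Lemma~\ref{lem:prior} for the directions of $W_\delta$. These directions are bounded independently of $\delta$. Since $m\ge1$, the additive errors in Lemma~\ref{lem:prior} tend to zero when multiplied by $\delta^m$. Lemmas~\ref{lem:prior}(b) and~\ref{lem:build} therefore give
\[
\liminf_{\delta\to0}\ \delta^m\,\Rev_S(f_\delta)/\kappa_\delta\ \ge\ F(a,A)\vol(\Omega)>0.
\]

We claim that $f_\delta$ satisfies~\eqref{eq:main} for all small $\delta$. If not, there is a sequence $\delta\to0$ with sets $T_\delta$ that violate it. The nonempty compact subsets of a compact set form a compact space in the Hausdorff metric, so we may assume that $T_\delta\to T$. By Lemmas~\ref{lem:prior}(a) and~\ref{lem:upper},
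\begin{align*}
\limsup_{\delta\to0}\frac{\Rev_{T_\delta}(f_\delta)}{\Rev_S(f_\delta)}
&\le\frac{C_*}{F(a,A)}\left(\frac{\vol(T)}{\vol(\Omega)}\right)^{1/d}\\
&=\frac{C_*(a\det A)^{1/d}}{F(a,A)}\left(\frac{\vol(T)}{\vol(S)}\right)^{1/d}
\ \le\ \left(\frac{\vol(T)}{\vol(S)}\right)^{1/d}+\frac\eps2.
\end{align*}
But $T\subseteq T_\delta^\eps$ for small $\delta$, so these $T_\delta$ eventually satisfy~\eqref{eq:main}, a contradiction. The bound on $\Gamma$ follows by letting $\eps\to0$.
\end{proof}

\section{A Converse and an Infinite Separation}

By Theorem~\ref{thm:main}, a closed null set guarantees nothing. We now show that positive volume is enough, even for a set with empty interior. The idea is to shrink a menu, translate it at random, and keep the entries that land in $T$.

\begin{theorem}\label{thm:converse}
Let $S$ be a convex allocation set with $d\ge1$. Let $T\subseteq S$ be closed, with $0\in T$ and $\theta=\vol(T)/\vol(S)>0$. Then for every prior $f$,
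\[
\Rev_T(f)\ \ge\ \frac{\theta}{6d(d+1)\log_2(4d/\theta)}\,\Rev_S(f).
\]
\end{theorem}

\begin{proof}
Normalize volume so that $\vol(S)=1$. Let $o$ be the centroid of $S$, let $B=S-o$, and let $\|\cdot\|_B$ be the gauge of $B$. We use the classical inclusion $-B\subseteq dB$~\cite{schneider}. Define the \emph{depth} of a point $s$ to be $1-\|s-o\|_B$. The points of $S$ with depth at most $r$ have volume at most $dr$, since $1-(1-r)^d\le dr$ for $r\in[0,1]$.

The points of $T$ with depth at least $\theta/(2d)$ thus have volume at least $\theta/2$. Their depths are covered by at most $L=\log_2(4d/\theta)$ intervals of the form $[r,2r)$. So for some $r$, the set $T_r$ of points of $T$ with depth in $[r,2r)$ has volume at least $\theta/(2L)$.

Let $\lambda=r/(d+1)$, and let $C\subseteq S$ be the set of points with depth in $[\lambda,3r]$. For $s\in S$ and $s'\in T_r$, the point $s'-\lambda(s-o)$ has depth at least $r-d\lambda=\lambda$ and at most $2r+\lambda$. Hence it lies in $C$. For $c$ uniform in $C$ and every $s\in S$, it follows that
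\[
\Pr[\,c+\lambda(s-o)\in T\,]\ \ge\ \frac{\vol(T_r)}{\vol(C)}\ \ge\ \frac{\theta}{6drL}.
\]

Every $c\in C$ has $c+\lambda B\subseteq S$. As $0\in S$, this gives $c-\lambda o\in S$, so $c-\lambda o\ge0$. Thus, if $(s,p)$ is a mechanism with allocations in $S$ and $p\ge0$, then $(\lambda s+c-\lambda o,\ \lambda p)$ is also truthful and individually rational. Apply~\eqref{eq:prune} to it and average over $c$:
\[
\Rev_T(f)\ \ge\ \frac{\lambda\theta}{6drL}\,\Ex_f[p]=\frac{\theta}{6d(d+1)L}\,\Ex_f[p].\qedhere
\]
\end{proof}

The exponent of $\theta$ cannot be improved. Take $S=[0,1]^n$ and $T=[0,\theta]\times[0,1]^{n-1}$. Then $\Gamma(T,S)\ge\theta$ because $\theta S\subseteq T$, and a buyer who values only the first item shows that equality holds.

A proper closed subset of a convex body has strictly smaller volume, so the two theorems combine as follows.

\begin{corollary}\label{cor:dichotomy}
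Let $S$ be a convex allocation set with $d\ge2$, and let $T\subseteq S$ be closed and nonempty. Then $\Gamma(T,S)=1$ if and only if $T=S$. If $0\in T$, then $\Gamma(T,S)>0$ if and only if $\vol(T)>0$.
\end{corollary}

Because the prior in Theorem~\ref{thm:main} does not depend on $T$, we can also defeat all lower-dimensional sets at once.

\begin{theorem}\label{thm:infinite}
Let $S$ be an allocation set with $d\ge2$ and $\vol(S)>0$. There is a prior $f$, with a density and unbounded support, such that $\Rev_S(f)=\infty$, while $\Rev_T(f)<\infty$ for every allocation set $T\subset E$ of upper box dimension less than $d$.
\end{theorem}

\begin{proof}
For $i\ge1$, let $f_i$ be the prior of Theorem~\ref{thm:main} with $\eps=2^{-i}$ and $R=i$. Scaling all types multiplies all revenues by the same factor, so we may assume that $\Rev_S(f_i)=i2^i$. Let $f=\sum_i2^{-i}f_i$. Since payments may be taken nonnegative, $\Rev_S(f)\ge i$ for every $i$.

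Suppose that $\vol(T^\eps)=O(\eps^\beta)$ with $\beta>0$. We have $\Rev_T(f)\le\sum_i2^{-i}\Rev_T(f_i)$. Each term is finite, because $f_i$ has bounded support. For $i\ge\|T\|$, the $i$th term is $O(i2^{-i\beta/d}+i2^{-i})$ by~\eqref{eq:main}. So the series converges.
\end{proof}

\section{Concrete Examples}

Each example below names a restriction on allocations, estimates the volume of a neighborhood of the permitted set, and applies Theorem~\ref{thm:main} or Theorem~\ref{thm:infinite}.

\subsection{Exposed allocations}

Let $S\subset\R^n_{\ge0}$ be a convex body with nonempty interior, where $n\ge2$. In~\cite[Section 4]{kf}, $\exp(S)$ is the union of the faces of $S$ exposed by differences $x-y$ of types in a cube. We take $x\ne y$, since $x=y$ would expose all of $S$. Then $\exp(S)$ is the boundary $\partial S$. The next result applies even if the seller may choose the convex set whose boundary she uses after seeing the prior.

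\begin{corollary}\label{cor:exposed}
For every $\tau>0$ there is a smooth prior $f$ with $\Rev_S(f)>0$ such that
\[
\Rev_{\partial K\cup\{0\}}(f)\le\tau\,\Rev_S(f)
\]
for every nonempty compact convex $K\subseteq S$.
\end{corollary}

\begin{proof}
We have $\vol((\partial K\cup\{0\})^\eps)=O(\eps)$ uniformly in $K$. For the part of $(\partial K)^\eps$ outside $K$, this follows from Steiner's formula and the monotonicity of intrinsic volumes~\cite{schneider}. The part inside $K$ has volume at most $\eps$ times the surface area of $K$, which is at most that of $S$. Now apply Theorem~\ref{thm:main} with $\eps$ small.
\end{proof}

By~\eqref{eq:prune}, an optimal mechanism for this prior collects at least a $1-\tau$ fraction of its revenue from interior allocations. This is compatible with complementary slackness. That condition constrains pairs of distinct types that the optimal dual solution matches to each other. It places no constraint on a type that is unmatched or matched only to itself.

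\subsection{Additive items and zero set mechanisms}

Let $S=[0,1]^n$ with $n\ge2$. The allocations outside $\partial S$ are the lotteries that award every item with probability strictly between $0$ and $1$. A zero set mechanism, in the sense of~\cite[Section 5.2]{kf}, gives each type either nothing or some item with certainty, so its allocations lie in $\partial S$.

\begin{corollary}
For every $n\ge2$ there is a correlated prior over $n$ additive items, with unbounded support and infinite optimal revenue, such that:
\begin{enumerate}
\item mechanisms with allocations in $\partial S$, including all zero set mechanisms, have uniformly bounded revenue; and
\item the marginal prior of any $n-1$ items has finite optimal revenue.
\end{enumerate}
\end{corollary}

\begin{proof}
The set $\partial S$ has box dimension $n-1$, so the first claim follows from Theorem~\ref{thm:infinite}. A mechanism that sells only the items other than $i$ has its allocations in the facet $\{s_i=0\}\subset\partial S$, which gives the second.
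\end{proof}

For $n=2$, the second claim follows from~\cite{hn}.

\subsection{Allocate exactly one outcome}

Let $S$ be the probability simplex over $n\ge3$ outcomes, so that $d=n-1\ge2$. This is the ``exactly one item'' constraint of~\cite{kf} with more items. It also describes arbitrary non-additive valuations, with bundles as the outcomes. The lotteries that omit at least one outcome form a set of box dimension $n-2$. By Theorem~\ref{thm:infinite}, there is a prior under which these lotteries earn finite revenue while the optimal revenue is infinite. So a seller may need lotteries in which every outcome has positive probability.

\subsection{Nearly optimal menus can be forced to fill the feasible set}

\begin{corollary}
Let $S$ be a convex allocation set with $d\ge2$, and let $r>0$. There are $\tau>0$ and a smooth prior $f$ such that every mechanism with allocations in $S$ and revenue at least $(1-\tau)\Rev_S(f)$ uses an allocation within distance $r$ of every point of $S$.
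\end{corollary}

\begin{proof}
By convexity, there is $c\in(0,1)$ such that every ball of radius $r/2$ centered in $S$ contains at least a $c$ fraction of the volume of $S$. Let $T$ be the closure of the set of allocations of a mechanism that stays farther than $r$ from some point of $S$. For $\eps<r/2$ we have $\vol(T^\eps)\le\vol(S^\eps)-c\,\vol(S)$. For small $\eps$, the right side of~\eqref{eq:main} is therefore bounded away from $1$, uniformly over such $T$.
\end{proof}

\section{Discussion}

For a convex feasible set of dimension at least two and arbitrary correlated priors, we have determined which closed restrictions lose nothing: only the trivial one. Among those that allow the seller not to trade, we have determined which lose at most a constant factor: those of positive volume. We close by interpreting the bound and noting what it leaves open.

\subsection{The Economics of Volume}

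In one dimension, scaling down the available quantities by a factor $\lambda$ costs a factor $\lambda$ in revenue, but removing the intermediate quantities costs nothing. Theorem~\ref{thm:main} says that this distinction disappears in higher dimensions. In the worst case, every way of removing volume costs at least as much as removing the same volume by uniform scaling.

The reason is visible in Lemma~\ref{lem:upper}. To charge a high type more than lower types, the seller must offer it an allocation that extends beyond the convex hull of theirs. When there are many types in nearby directions, these extensions use up volume close to the allocations offered, and the same volume cannot be used twice.

\subsection{Limitations}

Our priors are correlated, and their values span a very wide range. For the cube, correlation is necessary: with independent additive values, $\{0,1\}^n$ already guarantees a constant fraction of the optimal revenue~\cite{bilw}. The proof of Theorem~\ref{thm:main} uses compactness, so it gives no explicit bound on the range of values in terms of $\eps$. Such a bound would show how quickly boundary mechanisms deteriorate.

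We do not know whether the logarithm in Theorem~\ref{thm:converse} can be removed, and we have proved that theorem only for convex $S$ with $0\in T$. Finally, volume decides whether $\Gamma(T,S)$ is positive in that setting, but it does not determine its value. A slab and a subcube of relative volume $\theta$ have guarantees $\theta$ and $\theta^{1/d}$. A geometric formula for $\Gamma(T,S)$ itself remains open.

\end{document}
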